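# Scale-Dependent Effective Sample Sizes for Minimum Volume Set Estimation from Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for Markovian data usually replace the sample size $n$ by a number of regenerations or mixing times. We use instead one effective sample size $n/\theta(t)$ for each spatial scale $t$, where $\theta(t)$ is the time the chain needs to relax inside a cube of side $t$. The candidate sets have regular boundaries and lie in a bounded window of $\mathbb R^d$, $d\ge2$, on which the stationary density is bounded above and below. We prove a maximal inequality in terms of $\theta$ that needs neither reversibility nor a rate of ergodicity. For regenerative chains, the tail of the cycle length then adds a single term to the learning rate, and that term does not depend on the class.

The rate is minimax optimal up to a factor $\log^2 n$ for Barker walks on the torus with any rotation invariant step law, over convex sets or Hölder boundary fragments. For Gaussian and stable steps it is optimal up to constants, outside critical exponents. Under a margin condition, with prescribed volume and boundary smoothness at most $d-1$, we obtain fast rates that are optimal for the same walks up to logarithmic factors in the sample size.

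## Preliminaries

Scott and Nowak [22] analysed the estimation of minimum volume sets (MV-sets) by empirical risk minimization for i.i.d. data. Bertail, Ciołek and Clémençon [3] asked how the complexity of the candidate sets and the dependence of a Harris chain together determine the learning rate. For classes with polynomial covering numbers and regeneration cycles with $p$ moments, they obtained a rate of order $n^{-(p-2)/(4p)}$. Sharper regenerative bounds are given in [4] and [1], and classes with polynomial bracketing entropy are treated in [9] under mixing conditions.

These works measure dependence by global quantities, namely cycle lengths or mixing coefficients. But the complexity of a class such as the convex sets lies in the fine details of the boundary, and a chain may explore fine details long before it mixes. The purpose of this paper is to quantify this effect for general chains.

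Here is an example. Take a Barker random walk on the torus whose unknown stationary density is bounded above and below. Let its steps be isotropic and stable of index $\beta\in(0,2]$, scaled so that it relaxes in about $m$ steps. Let $\beta=0$ stand for the walk that proposes a macroscopic jump with probability $1/m$ and otherwise stays still. With $T=n/m\ge1$, we show that the minimax rate for convex MV-sets is, up to logarithms,

$$n^{-2/(d+1)}+T^{-2/\max\{4,\;d-\beta,\;d+1-2\beta\}}.$$

The usual rule, which substitutes $T$ for $n$ in the i.i.d. rate, gives the case $\beta=0$. No function of $n$ and the relaxation time alone describes all these walks.

Some related effects are known. Mixing times adapted to a single function appear in [20]. For continuously observed diffusions, improvements over independent sampling have been proved for density estimation [8], smoothed empirical processes [21], classes of smooth functions [10] and Wasserstein distances [12]. Level sets of reflected diffusions are estimated in [7]. Our results concern unsmoothed indicators of sets and general discrete-time chains. They require geometric assumptions, so they do not cover every VC class allowed in [3] and [4].

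## Background on Markov chain theory

Let $X=(X_i)_{i\ge0}$ be a Markov chain on a Borel set $E\subset\mathbb R^d$, $d\ge2$, with kernel $\Pi$ and invariant probability $\mu$. We write $\mathbb P_\nu$ for its law when $X_0\sim\nu$, $\|\cdot\|$ for the norm of $L^2(\mu)$, $\lambda$ for Lebesgue measure, and $\widehat\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$.

An *atom* is a set $A$ with $\mu(A)>0$ on which $\Pi(x,\cdot)$ does not depend on $x$. Let $\tau_A=\inf\{i\ge1:X_i\in A\}$. For a positive Harris chain, the visits to $A$ cut the path into i.i.d. blocks. The mean time that a block spends in a set $B$ is $\mu(B)\mathbb E_A\tau_A$, and $\mu(A)=1/\mathbb E_A\tau_A$; see [17].

**Relaxation at a given scale.** We assume that $E$ contains the window $W=[0,1)^d$. The letters $h,t,\eta,\zeta$ denote *dyadic* numbers $1,\frac12,\frac14,\dots$, including in sums and suprema. A *$t$-cube* is a half-open dyadic subcube of $W$ of side $t$. Let $M_tu$ be the function that equals the $\mu$-average of $u$ on each $t$-cube and vanishes outside $W$.

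**Definition 1.** *A nondecreasing function $\theta$ with values in $[1,\infty)$ is a relaxation profile of $X$ if, for every $t$, there is an integer $q\ge1$ such that*

$$\int_W(u-M_tu)^2d\mu\le\frac{\theta(t)}{q}\left(\|u\|^2-\|\Pi^qu\|^2\right)\quad\text{for all }u\in L^2(\mu).\tag{1}$$

This is a local Poincaré inequality in the spirit of [11]. If it holds at one scale, it holds with the same constant at all smaller scales. For i.i.d. data one can take $\theta\equiv1$.

**Small sets.** Suppose that every $t$-cube $Q$ satisfies the minorization condition $\Pi^q(x,\cdot)\ge\delta_0\,\mu(\cdot\mid Q)$ for $x\in Q$. Then

$$\|u\|^2-\|\Pi^qu\|^2=\int\mathrm{Var}_x\,u(X_q)\,\mu(dx)\ge\delta_0\int_W(u-M_tu)^2d\mu,$$

so (1) holds with $\theta(t)=q/\delta_0$. This condition does not limit the length of the excursions outside $W$.

**Barker walks.** Let $E=W$, viewed as a torus, and let $f$ be a positive density on it. Let $Z$ be a rotation invariant random vector of $\mathbb R^d$ that is not a.s. zero. From $x$, the Barker walk [2] proposes $y=x+Z \bmod 1$ and accepts it with probability $f(y)/(f(x)+f(y))$. It is reversible with stationary density $f$. We set

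$$\theta_Z(t)=\frac{1}{\mathbb E\min(1,|Z|^2/t^2)}.$$

For the walks of index $\beta\in[0,2]$ described above (with stable steps of scale $m^{-1/\beta}$ when $\beta>0$), we have $\theta_Z(t)\asymp1+mt^\beta$.

## Minimum Volume Set Estimation

For $\alpha\in(0,1)$, an MV-set $\Omega^*_\alpha$ minimizes $\lambda(\Omega)$ subject to $\mu(\Omega)\ge\alpha$; see [19]. Given a class $\mathcal G$ and a tolerance $\psi_n$, the empirical version [22] is

$$\min_{\Omega\in\mathcal G}\lambda(\Omega)\quad\text{subject to}\quad\widehat\mu_n(\Omega)\ge\alpha-\psi_n.\tag{2}$$

Suppose that $\sup_{\mathcal G}|\widehat\mu_n-\mu|\le\psi_n$. Then every set of $\mathcal G$ with mass at least $\alpha$ is feasible, so any solution $\widehat\Omega_n$ satisfies

$$\lambda(\widehat\Omega_n)\le\inf\{\lambda(\Omega):\Omega\in\mathcal G,\ \mu(\Omega)\ge\alpha\},\qquad\mu(\widehat\Omega_n)\ge\alpha-2\psi_n.\tag{3}$$

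The loss of an arbitrary estimate is

$$\mathcal L(\Omega)=(\lambda(\Omega)-\lambda(\Omega_\alpha^*))_++(\alpha-\mu(\Omega))_+.$$

**Distance between candidate sets.** Let $d_H$ be the Hausdorff distance and put

$$D(\Omega,\Omega')=\max\{d_H(\Omega,\Omega'),\,d_H(\Omega^c,\Omega'^c)\}.$$

Complements and boundaries are taken in $\mathbb R^d$. The identity $\mathrm{dist}(x,\partial\Omega)=\max\{\mathrm{dist}(x,\Omega),\mathrm{dist}(x,\Omega^c)\}$ has two consequences. The distances from a point to $\partial\Omega$ and to $\partial\Omega'$ differ by at most $D(\Omega,\Omega')$. Also, every point of $\Omega\triangle\Omega'$ lies within $D(\Omega,\Omega')$ of $\partial\Omega$.

## Main Results

Fix $a\ge1$ and $s\ge1$, and put $\rho=(d-1)/s$. Positive constants $c,C$ may change from line to line. They depend only on $d,s,a$, and on $\alpha,\beta,\kappa$ where these appear.

**Assumption 1.** *On $W$, the measure $\mu$ has a density $f$ with $1/a\le f\le a$, and $X$ has a relaxation profile $\theta$.*

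**Assumption 2.** *$\mathcal G$ is a class of nonempty Borel subsets of $W$ such that:*

*(i) $\lambda\{x\in Q:\mathrm{dist}(x,\partial\Omega)\le u\}\le a\,u\,t^{d-1}$ for every $\Omega\in\mathcal G$, every $t$-cube $Q$ and every $u>0$;*

*(ii) for every $h$, $\mathcal G$ contains an $h$-net for $D$ with at most $\exp(ah^{-\rho})$ elements.*

Two standard classes satisfy Assumption 2 when $a$ is large enough.

- *Convex sets*, with $s=2$. Hyperplane separation gives $D=d_H$, so (ii) is Bronshtein's entropy bound [5]. The level surfaces of the signed distance to a convex set are convex, so they have area at most $2dt^{d-1}$ in a $t$-cube. The coarea formula then gives (i).
- *Boundary fragments* $\{x\in W:x_d\le\varphi(x_1,\dots,x_{d-1})\}$, where $0<\varphi<1$ lies in the unit Hölder ball of order $s$ (Lipschitz if $s=1$). Here (ii) is the Kolmogorov–Tikhomirov bound [13], and (i) holds because $\varphi$ is Lipschitz.

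For $h\le t$, define

$$N(t,h)=\min(t^{1-d},h^{-\rho}),\qquad\gamma_n(t,h)=\sqrt{\frac{\theta(t)N(t,h)}{nt}}.$$

To interpret $\gamma_n$, cut a boundary layer of thickness $t$ into $N(t,h)$ patches. Then $\gamma_n(t,h)$ is the relative error in the mass of one patch, given $n/\theta(t)$ independent observations.

Our rates are

$$\varepsilon_n=\inf_\eta\Big\{\eta+\sum_{\eta\le h\le t\le1}h\,\gamma_n(t,h)\Big\}$$

and, for $\kappa\in[1,\infty]$ and real $n>0$,

$$r_n(\kappa)=\sup\big\{h\min(1,\gamma_n(t,h)):\ h\le t,\ \gamma_n(t,h)\ge h^{\kappa-1}\big\}.$$

The last constraint is dropped when $\kappa=\infty$.

For an integer $n\ge1$, let $\ell=\log_2(4n)$, which bounds the number of dyadic numbers in $[1/(2n),1]$. Taking $t=h\in(1/(2n),1/n]$ shows that $r_n(\kappa)\ge1/(2n)$. If $r_n(\infty)<1$, let $\eta$ be the smallest dyadic number strictly above it. Every term of the sum defining $\varepsilon_n$ is then at most $r_n(\infty)$. Hence in all cases

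$$\min(\varepsilon_n,1)\le C\ell^2r_n(\infty).\tag{4}$$

We begin with a self-normalized inequality for functions that are centred on every $t$-cube.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $g$ be bounded, vanish outside $W$ and satisfy $M_tg=0$. For all $b,y>0$, with $\mathbb P_\mu$-probability at least $1-2e^{-y}$,*

$$|\widehat\mu_n(g)|\le b\,\widehat\mu_n\big(g^2+M_t(g^2)\big)+\frac{\theta(t)\,y}{nb}.$$

**Remark 1.** *Bounding an exponential moment by the norm of a tilted kernel is the method of [15] and [18]. Averaging over larger and larger cells, and paying a local relaxation time at each step, is familiar from interacting particle systems [14].*

*Proof of Lemma 1.* Take $q$ as in (1), and put $K=\theta(t)/q$ and $V=g^2+M_t(g^2)$. Let $u\in L^2(\mu)$ and $\bar u=M_tu$. Then $\int g\bar u^2d\mu=0$, and Jensen's inequality on each cube gives $\int g^2\bar u^2d\mu\le\int M_t(g^2)u^2d\mu$. For real $\xi$ it follows that

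$$\begin{aligned}2\xi\int gu^2d\mu&=2\xi\int_Wg(u+\bar u)(u-\bar u)\,d\mu\\&\le\frac1K\int_W(u-\bar u)^2d\mu+K\xi^2\int g^2(u+\bar u)^2d\mu\\&\le\|u\|^2-\|\Pi^qu\|^2+2K\xi^2\int Vu^2d\mu.\end{aligned}$$

With $\phi=\xi g-K\xi^2V$, this gives

$$\|\Pi^qu\|^2\le\int(1-2\phi)u^2d\mu\le\|e^{-\phi}u\|^2.$$

Thus $v\mapsto\Pi^q(e^\phi v)$ is a contraction of $L^2(\mu)$. By the Markov property and stationarity, $\mathbb E_\mu\exp\sum_{i\in I}\phi(X_i)\le1$ for every finite arithmetic progression $I$ of difference $q$.

Split $\{1,\dots,n\}$ into its $q$ residue classes. Hölder's inequality gives $\mathbb E_\mu\exp(n\widehat\mu_n(\phi)/q)\le1$. Markov's inequality with $\xi=\pm b/K$ completes the proof. □

**Boundary layers.** Fix the nets of Assumption 2. For $\Omega\in\mathcal G$, choose $\Omega_h$ in the $h$-net with $D(\Omega,\Omega_h)\le h$. Let $L_h(\Omega)$ be the union of the $h$-cubes that contain a point within $(3+\sqrt d)h$ of $\partial\Omega_h$. Then

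$$\{x\in W:\mathrm{dist}(x,\partial\Omega)\le(2+\sqrt d)h\}\subset L_h(\Omega)\subset\{x:\mathrm{dist}(x,\partial\Omega)\le2(2+\sqrt d)h\}.$$

Hence $L_1(\Omega)=W$ and $L_{h/2}(\Omega)\subset L_h(\Omega)$. Outside $L_h(\Omega)$, the set $\Omega$ coincides with $\Omega_h$ and is a union of $h$-cubes.

For a pair $\Omega,\Omega'\in\mathcal G$, put $L_h=L_h(\Omega)\cup L_h(\Omega')$, and let $B$ be either $\Omega$ or $\Omega\setminus\Omega'$. For every $\eta$ we have the disjoint decomposition

$$B=(B\cap L_\eta)\cup\bigcup_{h>\eta}B\cap(L_h\setminus L_{h/2}).\tag{5}$$

Let $\mathcal F_h$ consist of all the sets $L_h$ and $B\cap(L_h\setminus L_{h/2})$ obtained in this way. They are unions of $(h/2)$-cubes, and they are determined by the net points of $\Omega$ and $\Omega'$ at scales $h$ and $h/2$. So $\log|\mathcal F_h|\le Ch^{-\rho}$.

By Assumptions 1 and 2(i), $L_t$ consists of at most $Ct^{1-d}$ $t$-cubes. Moreover, for $F\in\mathcal F_h$ and $t\ge h$,

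$$\mu(F)\le Ch,\qquad M_{t/2}\mathbb 1_F\le C_1\frac ht\,\mathbb 1_{L_t},\tag{6}$$

where $L_t$ comes from a pair that defines $F$. Now set

$$R=\frac{\widehat\mu_n(W)}{\mu(W)},\qquad S_t(F)=\widehat\mu_n(M_t\mathbb 1_F).$$

Note that $R\le a$. For $F\in\mathcal F_h$, the numbers $S_t(F)$ lead from $S_1(F)=R\mu(F)$ to $S_{h/2}(F)=\widehat\mu_n(F)$. The next lemma controls each step.

**Lemma 2.** *Suppose that Assumptions 1–2 hold. Fix $z\ge1$ and positive numbers $b(t,h)$, and put $y(t,h)=N(t,h)+z\log(et/h)$. With $\mathbb P_\mu$-probability at least $1-e^{-z}$, for all $h\le t$ and all $F\in\mathcal F_h$,*

$$|S_{t/2}(F)-S_t(F)|\le b(t,h)\,S_t(F)+C\,\frac{h\,\theta(t)\,y(t,h)}{n\,t\,b(t,h)}.\tag{7}$$

*Proof.* Let $w$ take values in $[0,1]$, vanish outside $W$ and be constant on $(t/2)$-cubes. The density bounds give $w\le CM_tw$. So $g=w-M_tw$ satisfies $g^2+M_t(g^2)\le CM_tw$. By Lemma 1 with $b$ rescaled, with probability at least $1-2e^{-y}$,

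$$|\widehat\mu_n(w-M_tw)|\le b\,\widehat\mu_n(M_tw)+C\frac{\theta(t)y}{nb}.\tag{8}$$

For a given sample, the functions $w$ that satisfy (8) form a convex set.

We need (8) for the functions $w_F=(t/(C_1h))M_{t/2}\mathbb 1_F$, $F\in\mathcal F_h$. There are at most $\exp(Ch^{-\rho})$ of them. By (6), each is also a convex combination of indicators of unions of $(t/2)$-cubes contained in a layer $L_t$. The number of such indicators, over all layers, is at most

$$\exp(Ct^{-\rho}+Ct^{1-d})\le\exp(C't^{1-d}),$$

since $\rho\le d-1$. It therefore suffices to impose (8) on $\exp(CN(t,h))$ deterministic functions.

Do so with $b=b(t,h)$ and $y=C_2\,y(t,h)$, where $C_2$ is large. Since $N(t,h)\ge t^{-\rho}$, the total probability of failure is at most

$$2e^{-C_2z}\sum_te^{-t^{-\rho}}\sum_{h\le t}\frac ht\le e^{-z}.$$

Multiplying (8) for $w_F$ by $C_1h/t$ gives (7). □

We shall add up the steps as follows. Suppose that $S_1(F)\le H$ and that $|S_{t/2}(F)-S_t(F)|\le b_t(S_t(F)+H)$ for $h\le t\le1$. Put $\Sigma=\sum_tb_t$. Each step multiplies $S_t(F)+H$ by at most $1+b_t$, so this quantity never exceeds $2He^\Sigma$. Hence

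$$|\widehat\mu_n(F)-R\mu(F)|\le2H\,\Sigma\,e^{\Sigma}.\tag{9}$$

We can now prove the maximal inequality.

**Theorem 1.** *Suppose that Assumptions 1–2 hold. For all $n\ge1$ and $z\ge1$, with $\mathbb P_\mu$-probability at least $1-e^{-z}$,*

$$\sup_{\Omega\in\mathcal G}|\widehat\mu_n(\Omega)-R\mu(\Omega)|\le C\left(\varepsilon_n+\sqrt{\frac{\theta(1)z}{n}}\right).\tag{10}$$

*Proof.* Let $\varepsilon=\varepsilon_n+\sqrt{\theta(1)z/n}$. The left side of (10) is at most 1, so we may assume $\varepsilon\le1$. Let $\eta$ be the dyadic number in $[\varepsilon,2\varepsilon)$. Since $\varepsilon>\varepsilon_n$, some cutoff makes the expression defining $\varepsilon_n$ at most $\varepsilon$. That cutoff is at most $\eta$, and therefore

$$\sum_{\eta\le h\le t}h\gamma_n(t,h)\le\varepsilon.$$

Apply Lemma 2 with $b(t,h)=\sqrt{\theta(t)y(t,h)/(nt)}$. The right side of (7) becomes $b(t,h)(S_t(F)+Ch)$. As $\theta(t)\le\theta(1)$,

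$$\Sigma(h):=\sum_{t\ge h}b(t,h)\le\sum_{t\ge h}\gamma_n(t,h)+C\sqrt{\frac{\theta(1)z}{nh}}.$$

It follows that $\sum_{h\ge\eta}h\Sigma(h)\le C\varepsilon$. In particular, $\Sigma(h)\le C$ for $h\ge\eta$. By (6) and (9),

$$|\widehat\mu_n(F)-R\mu(F)|\le Ch\Sigma(h)\qquad(F\in\mathcal F_h,\ h\ge\eta).$$

Taking $F=L_\eta$ shows that $\widehat\mu_n(L_\eta)+R\mu(L_\eta)\le C\eta$. Decomposition (5) with $B=\Omega$ now bounds the left side of (10) by

$$C\eta+C\sum_{h>\eta}h\Sigma(h)\le C\varepsilon.\qquad\square$$

**Remark 2.** *Let $\widehat\Omega_n$ solve (2) with any tolerance, and let $\Omega\in\mathcal G$ have smaller volume. Then $\Omega$ is infeasible, so $\widehat\mu_n(\Omega)<\widehat\mu_n(\widehat\Omega_n)$. On the event (10), $R(\mu(\Omega)-\mu(\widehat\Omega_n))$ is at most twice the right side of (10). So whenever $R\ge1/2$, no smaller candidate has appreciably more mass than $\widehat\Omega_n$, however slowly the chain converges.*

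The ergodicity rate is needed only to control the single number $R$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold and that $X$ is positive Harris with an atom $A$. Let $p\in(1,2]$ and assume that*

$$K_n=\frac{\mathbb E_A\tau_A^p}{\mathbb E_A\min(\tau_A,n)}+\frac{\mathbb E_\nu\tau_A^p}{n}<\infty.$$

*For $\delta\in(0,1)$, set*

$$\psi_n=C\varepsilon_n+C\sqrt{\frac{\theta(1)\log(3\mathbb E_A\tau_A/\delta)}{n}}+C_0\left(\frac{K_n}{\delta\,n^{p-1}}\right)^{1/p},$$

*where $C_0$ is an absolute constant. With $\mathbb P_\nu$-probability at least $1-\delta$, we have $\sup_{\mathcal G}|\widehat\mu_n-\mu|\le\psi_n$, and every solution of (2) satisfies (3).*

*Proof.* The empirical measure of $X_{\tau_A+1},\dots,X_{\tau_A+n}$ has the law of $\widehat\mu_n$ under $\mathbb P_A$. On every set it differs from $\widehat\mu_n$ by at most $\tau_A/n$. Moreover, $\tau_A\le(3\mathbb E_\nu\tau_A^p/\delta)^{1/p}$ with probability at least $1-\delta/3$. So we may work under $\mathbb P_A$. We use

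$$|\widehat\mu_n(\Omega)-\mu(\Omega)|\le|\widehat\mu_n(\Omega)-R\mu(\Omega)|+|\widehat\mu_n(W)-\mu(W)|.$$

For events concerning $X_1,X_2,\dots$ we have $\mathbb P_A\le\mathbb P_\mu/\mu(A)$. Theorem 1 with $z=\log(3\mathbb E_A\tau_A/\delta)$ therefore controls the first term with probability at least $1-\delta/3$.

For the second term, let $l_j$ be the length of the $j$-th block, and let $Y_j$ be the sum of $\mathbb 1_W-\mu(W)$ over that block. The $Y_j$ are i.i.d. and centred, with $|Y_j|\le l_j$. Let $J\le n$ be the first index with $l_1+\dots+l_J\ge n$. Then

$$n|\widehat\mu_n(W)-\mu(W)|\le\Big|\sum_{j\le J}Y_j\Big|+l_J.$$

Martingale differences $d_j$ satisfy $\mathbb E|\sum d_j|^p\le2\sum\mathbb E|d_j|^p$ for $1\le p\le2$; see [6]. Apply this to $d_j=Y_j\mathbb 1\{J\ge j\}$, and note that $l_J^p\le\sum_{j\le J}l_j^p$. Both terms on the right then have $p$-th moment at most $2\,\mathbb E_AJ\,\mathbb E_A\tau_A^p$.

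Finally, $\sum_{j\le J}\min(l_j,n)\le2n$, so Wald's identity gives $\mathbb E_AJ\le2n/\mathbb E_A\min(\tau_A,n)$. Markov's inequality at level $\delta/3$ concludes the proof. □

The same proof covers positive Harris chains with a one-step minorization. One takes for $A$ the atom of the Nummelin split chain [17], and still applies Theorem 1 to $X$ itself.

We turn to fast rates. To separate the shape of the set from the calibration of its mass, we prescribe the volume. We say that $\Omega^*\in\mathcal G$ has *margin exponent* $\kappa\in[1,\infty)$ if

$$\mu(\Omega^*)-\mu(\Omega)\ge a^{-1}\lambda(\Omega\triangle\Omega^*)^\kappa\quad\text{for all }\Omega\in\mathcal G\text{ with }\lambda(\Omega)\le\lambda(\Omega^*).\tag{11}$$

This is a form of the usual margin condition for level sets [23]. A density that crosses the threshold with nonvanishing gradient corresponds to $\kappa=2$.

**Theorem 3.** *Suppose that Assumptions 1–2 and (11) hold. Assume either that $s\le d-1$, or that $d=2$ and $\theta(t)$ is proportional to $1+mt^2$ for some $m\ge0$. Let $\widetilde\Omega_n$ maximize $\widehat\mu_n$ among the sets of $\mathcal G$ with volume at most $\lambda(\Omega^*)$. For $z\ge1$, put $n'=cn/(z\ell^5)$. With probability at least $1-2e^{-z}-\mathbb P_\mu(R<1/2)$ under $\mathbb P_\mu$,*

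$$a^{-1}\lambda(\widetilde\Omega_n\triangle\Omega^*)^\kappa\le\mu(\Omega^*)-\mu(\widetilde\Omega_n)\le C\,r_{n'}(\kappa).$$

*Proof.* Write $n'=\sigma^2n/(z\ell^5)$, where $\sigma\in(0,1]$ is chosen at the end. The constants below do not depend on $\sigma$. Put $\gamma'=\gamma_{n'}$ and $r'=r_{n'}(\kappa)\ge1/(2n)$. We may assume $r'<1$.

Let $\eta\le\zeta$ be the smallest dyadic numbers strictly above $r'$ and $r'^{1/\kappa}$ respectively. If $\eta\le h\le t$, the definition of $r'$ shows that either $\gamma'(t,h)<h^{\kappa-1}$ or $h\gamma'(t,h)\le r'$. In both cases,

$$\gamma'(t,h)\le1\quad\text{and}\quad h\gamma'(t,h)\le\zeta^\kappa\qquad(\eta\le h\le\zeta,\ t\ge h).\tag{12}$$

Apply Lemma 2 with

$$b(t,h)=\sigma\gamma'(t,h)/\ell^2\ \text{ for }h\le\zeta,\qquad b(t,h)=b_0:=\sigma\zeta^{\kappa-1}/\ell^2\ \text{ for }h>\zeta.$$

For $h\ge\eta$ we have $y(t,h)\le2z\ell N(t,h)$. So the last term of (7) is at most

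$$Ch\,\big(\sigma\gamma'(t,h)/\ell^2\big)^2\big/\,b(t,h).\tag{13}$$

**Thin layers.** Let $\eta\le h\le\zeta$ and $F\in\mathcal F_h$. By (12), (13) and (9) with $H=Ch$,

$$|\widehat\mu_n(F)-R\mu(F)|\le C\zeta^\kappa/\ell.\tag{14}$$

Since $\eta\le2\zeta^\kappa$, this also gives $\widehat\mu_n(L_\eta)+R\mu(L_\eta)\le C\zeta^\kappa$.

**Thick layers, coarse scales.** Let $\zeta<h\le t$ and $F\in\mathcal F_h$. Call $t$ *coarse* if $\theta(t)\le2n't^d\zeta^{2\kappa-2}$. This is equivalent to $\theta(t)z\ell/n\le2t^db_0^2$.

For all coarse $t>\zeta$, apply (8) to the indicator of each $(t/2)$-cube $Q$, with $b=b_0$ and $y=Cz\ell$. There are at most $Cn^d$ such cubes. Outside a further event of probability $e^{-z}$, they all satisfy

$$|\widehat\mu_n(\mathbb 1_Q-M_t\mathbb 1_Q)|\le b_0\,\widehat\mu_n(M_t\mathbb 1_Q)+Cb_0\,\mu(Q).$$

Multiply by $\mu(F\mid Q)$ and sum over $Q$. This gives

$$|S_{t/2}(F)-S_t(F)|\le b_0\big(S_t(F)+C\mu(F)\big).$$

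**Thick layers, other scales.** Now let $\zeta<h\le t$ with $t$ not coarse. We claim that

$$h\gamma'(t,h)^2\le2\zeta^{2\kappa-1}.$$

By (12), $\gamma'(t,\zeta)\le\zeta^{\kappa-1}$. Since $t$ is not coarse, this forces $N(t,\zeta)=\zeta^{-\rho}$. If $s\le d-1$, then $\rho\ge1$ and

$$h\gamma'(t,h)^2\le h(\zeta/h)^\rho\gamma'(t,\zeta)^2\le\zeta^{2\kappa-1}.$$

Suppose instead that $d=2$ and $\theta(t)\propto1+mt^2$. At $t=1$ and $h=\zeta$, (12) gives $\theta(1)\le n'\zeta^{2\kappa-2}$. Every $t$ with $mt^2\ge1$ has $\theta(t)\le2t^2\theta(1)$ and is therefore coarse. So our $t$ satisfies $\theta(t)\le2\theta(\zeta)$, and

$$h\gamma'(t,h)^2\le2\theta(\zeta)\zeta^{-\rho}/n'=2\zeta\gamma'(\zeta,\zeta)^2\le2\zeta^{2\kappa-1}.$$

This proves the claim, which bounds (13) by $Cb_0\zeta$.

We may therefore apply (9) to every $F\in\mathcal F_h$ with $h>\zeta$, taking $H=C(\mu(F)+\zeta)$ and $\Sigma\le\ell b_0\le1$. This yields

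$$|\widehat\mu_n(F)-R\mu(F)|\le C\sigma\zeta^{\kappa-1}(\mu(F)+\zeta)/\ell.\tag{15}$$

**Summation.** By (5), (14) and (15), every set $B=\Omega\setminus\Omega'$ with $\Omega,\Omega'\in\mathcal G$ satisfies

$$|\widehat\mu_n(B)-R\mu(B)|\le C\sigma\zeta^{\kappa-1}\lambda(B)+C\zeta^\kappa.$$

Apply this to $\Omega^*\setminus\widetilde\Omega_n$ and to $\widetilde\Omega_n\setminus\Omega^*$. Write $\Delta=\lambda(\widetilde\Omega_n\triangle\Omega^*)$ and $e_n=\mu(\Omega^*)-\mu(\widetilde\Omega_n)$. We have $\widehat\mu_n(\widetilde\Omega_n)\ge\widehat\mu_n(\Omega^*)$ and $\zeta^{\kappa-1}\Delta\le\zeta^\kappa+\Delta^\kappa$. Together with (11), these give

$$Re_n\le C\sigma\Delta^\kappa+C\zeta^\kappa\le C\sigma a\,e_n+C\zeta^\kappa.$$

Choose $\sigma$ so that $C\sigma a\le1/4$. On $\{R\ge1/2\}$ we obtain $e_n\le C\zeta^\kappa\le C2^\kappa r'$. □

We now show that these rates are optimal for Barker walks. Let $\mathcal G$ be the class of convex sets or of boundary fragments. Let $\mathcal P_\kappa$ be the set of densities $f$ on the torus, with $1/a\le f\le a$, that have an MV-set $\Omega_\alpha^*\in\mathcal G$. When $\kappa<\infty$, we also require this MV-set to satisfy (11).

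Let $\mathfrak M_n(\kappa)$ be the infimum of the numbers $\varepsilon$ with the following property: some estimator has $\mathcal L\le\varepsilon$ with probability at least $9/10$ under the stationary Barker walk, for every $f\in\mathcal P_\kappa$. Estimators may return any Borel set and may use the law of $Z$. When $\kappa<\infty$, they may also use $\lambda(\Omega_\alpha^*)$.

**Theorem 4.** *Let $\mathcal G$ be one of these two classes, let $\kappa\in[1,\infty]$, and let $a$ be large enough in terms of $d,s,\alpha,\kappa$. Let $Z$ be rotation invariant and not a.s. zero, let $n\ge\theta_Z(1)$, and compute $\varepsilon_n$ and $r_n$ with $\theta=\theta_Z$. Then*

$$\mathfrak M_n(\kappa)\ge c\,r_n(\kappa),\qquad\mathfrak M_n(\infty)\le C\min(\varepsilon_n,1)\le C'\ell^2r_n(\infty).$$

*If $\kappa<\infty$, and either $s\le d-1$ or $d=2$ with $Z$ Gaussian, then also $\mathfrak M_n(\kappa)\le C\,r_{cn/\ell^5}(\kappa)$. The constants do not depend on the law of $Z$.*

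*Proof.* **Upper bounds.** We show that $C\theta_Z$ is a relaxation profile, with $q=1$. Each proposal is accepted, and each is rejected, with probability at least $1/(1+a^2)$. Writing the variance with two independent copies gives

$$\mathrm{Var}_x\,u(X_1)\ge\mathbb P_x(X_1=x)\,\mathbb E_x(u(X_1)-u(x))^2\ge c\,\mathbb E(u(x+Z)-u(x))^2.$$

Let $U$ be uniform on the unit sphere. The function $v\mapsto1-\mathbb E\cos(U\cdot v)$ is continuous, positive for $v\ne0$, and equivalent to $|v|^2/(2d)$ at zero. It tends to 1 at infinity because $d\ge2$. It is therefore at least $c\min(1,|v|^2)$. Denote by $\hat u_j$ the Fourier coefficients of $u$. By rotation invariance and the inequality $\min(1,xy)\ge\min(1,x)\min(1,y)$,

$$\|u\|^2-\|\Pi u\|^2\ge c\sum_{j\in\mathbb Z^d}|\hat u_j|^2\,\mathbb E\min(1,|j|^2|Z|^2)\ge\frac{c}{\theta_Z(t)}\sum_j|\hat u_j|^2\min(1,t^2|j|^2).$$

On the other hand,

$$\int(u-M_tu)^2d\mu\le at^{-d}\int_{[-t,t]^d}\int_W(u(x+v)-u(x))^2dx\,dv\le C\sum_j|\hat u_j|^2\min(1,t^2|j|^2).$$

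This proves (1). Here $R=1$ and $\sqrt{\theta_Z(1)/n}\le\varepsilon_n$. The upper bounds now follow from Theorem 1 with (3) and (4), and from Theorem 3. For Gaussian $Z$, the latter is applied with a profile proportional to $1+mt^2$ and comparable to $\theta_Z$.

**Cells.** The lower bound starts from the boundary cells of the i.i.d. theory [16], [23]. The new point is that the density is perturbed over a width $t$ that may be much larger than the thickness $h$ of a cell. The constants in the rest of the proof do not depend on $a$.

Fix a pair $h\le t$ allowed in the definition of $r_n(\kappa)$, and put $r=h^{1/s}$. The function $\theta_Z(t)/t^d$ is nonincreasing, so replacing $t$ by $\min(t,r)$ does not decrease $\gamma_n(t,h)$. We may thus assume that $h\le t\le r$, with $t$ no longer necessarily dyadic. Then

$$\gamma^2:=\gamma_n(t,h)^2=\frac{\theta_Z(t)}{n\,t\,r^{d-1}}.$$

Let $v_0=\min(\alpha,1-\alpha)/6$. We need a core $\Omega_0$ and $k\asymp r^{1-d}$ pairs of cells $B_i^+,B_i^-$ outside it, with the following properties.

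1. An isometric involution of the torus preserves $\Omega_0$ and exchanges $B_i^+$ and $B_i^-$ for each $i$.
2. $\Omega_\omega=\Omega_0\cup\bigcup_iB_i^{\omega_i}$ belongs to $\mathcal G$ for every $\omega\in\{\pm1\}^k$.
3. All cells have the same volume $v\asymp hr^{d-1}$, and $c\le\lambda(\Omega_0)\le v_0-2kv$.
4. For some $c_0>0$, the $c_0t$-neighbourhoods of the cells are disjoint, and each has volume at most $Ctr^{d-1}$.

For convex sets, take a ball centred in $W$, of fixed radius at most $1/4$ and volume at most $v_0$. The cells are its caps of height $c_1h$, in directions forming a centrally symmetric $r$-separated set of size $2k\asymp r^{1-d}$. The core is the rest of the ball. Each $\Omega_\omega$ is an intersection of the ball with half-spaces.

For fragments, take $\Omega_0=\{x\in W:x_d\le v_0/2\}$. The cells lie above it, under smooth bumps of height $c_1h$ and width of order $r$. The bumps are separated by gaps of order $r$ and placed symmetrically under $x_1\mapsto1-x_1$.

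In both cases, properties 1–4 hold for a small constant $c_1$.

**Densities.** Let $b=c_2\min(1,\gamma)$ with $c_2\le1/4$, and let

$$\chi_i^\pm=\big(1-\mathrm{dist}(\cdot,B_i^\pm)/(c_0t)\big)_+,$$

with distances measured on the torus. Let $f_0$ equal 2 on the cells, $a_1$ on $\Omega_0$ and $a_2$ elsewhere, where

$$a_1=\frac{\alpha-2(1+b)kv}{\lambda(\Omega_0)}\in[4,C],\qquad a_2=\frac{1-\alpha-2(1-b)kv}{1-\lambda(\Omega_0)-2kv}\in[c,1].$$

Then $f_0$ integrates to 1. Define

$$f_\omega=f_0\Big(1+b\sum_i\omega_i(\chi_i^+-\chi_i^-)\Big).$$

By property 1, $f_\omega$ is the density of a probability $\mu_\omega$, and $\mu_\omega(\Omega_\omega)=\alpha$. It is at least 3 on the core, equals $2(1\pm b)$ on $B_i^{\pm\omega_i}$, and is at most $5/4$ elsewhere. Thus $\Omega_\omega=\{f_\omega>2\}$ is an MV-set, and its volume does not depend on $\omega$.

For a Borel set $\Omega\subset W$, let $\Delta_1$ and $\Delta_2$ be the volumes of $\Omega\triangle\Omega_\omega$ inside and outside the cells. Then

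$$\alpha-\mu_\omega(\Omega)+2(\lambda(\Omega)-\lambda(\Omega_\omega))=\int_{\Omega\triangle\Omega_\omega}|f_\omega-2|\,d\lambda\ge2b\Delta_1+\tfrac34\Delta_2.\tag{16}$$

In particular, $\mathcal L(\Omega)\ge b\Delta_1$. If $\kappa<\infty$, then $b\ge c_2h^{\kappa-1}$ and $\Delta_1\le Ch$, so the right side of (16) is at least $c(\Delta_1+\Delta_2)^\kappa$. Hence $f_\omega\in\mathcal P_\kappa$ once $a$ is large enough.

**Information in the trajectory.** Let $\omega$ and $\omega'$ differ in one coordinate, and put $g=\log(f_\omega/f_{\omega'})$. The discontinuous factor $f_0$ cancels in this ratio. So $|g|\le Cb$, $g$ is $(Cb/t)$-Lipschitz, and $g$ vanishes outside a set of volume at most $Ctr^{d-1}$.

Reveal the proposals and the acceptance decisions, which can only increase the Kullback–Leibler divergence. The log-odds of accepting a move from $x$ to $y$ differ between the two walks by $g(y)-g(x)$. Two Bernoulli laws whose log-odds differ by $u$ have divergence at most $u^2/8$. The initial laws have divergence at most $Cb^2tr^{d-1}$, by the $\chi^2$ bound. Given $Z$, both $X_1$ and $X_1+Z$ have bounded densities. The chain rule therefore bounds the divergence between the two trajectories by

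$$Cb^2tr^{d-1}+\frac n8\,\mathbb E\big(g(X_1+Z)-g(X_1)\big)^2\le Cb^2tr^{d-1}\Big(1+\frac n{\theta_Z(t)}\Big)\le\frac{Cb^2}{\gamma^2}.$$

The last step uses $n\ge\theta_Z(1)\ge\theta_Z(t)$. We choose $c_2$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

**Reduction to testing.** Given an estimate, let $\widehat\omega_i$ indicate which of $B_i^+,B_i^-$ contains more of its volume, with ties broken arbitrarily. Each wrong sign contributes at least $v$ to $\Delta_1$. By Assouad's lemma [24, Theorem 2.12], for some $\omega$ the expected number of wrong signs is at least $\frac k2(1-\frac12)=k/4$.

This number never exceeds $k$, so it is at least $k/8$ with probability at least $1/8$. On that event,

$$\mathcal L\ge bkv/8\ge c\,h\min(1,\gamma).$$

Since $1/8>1/10$, taking the supremum over $(t,h)$ finishes the proof. □

The rates are explicit for power laws.

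**Corollary 1.** *Let $\theta(t)\asymp1+mt^\beta$, with $0\le\beta\le2$ and $1\le m\le n$. Put $T=n/m$ and*

$$D_\beta=\max\Big\{\rho+1-\beta,\ \frac{d-\beta}{s}\Big\},\qquad\frac1{e_\kappa(D)}=\max\Big\{D,\ 2-\frac{2-D}{\kappa}\Big\}.$$

*For $\kappa\in(1,\infty]$,*

$$r_n(\kappa)\asymp n^{-e_\kappa(D_0)}+T^{-e_\kappa(D_\beta)}.$$

*If $\beta\ne1$, $D_0\ne2$ and $D_\beta\ne2$, then $\varepsilon_n\le Cr_n(\infty)$. In that case, in the setting of Theorem 4, $\mathfrak M_n(\infty)\asymp r_n(\infty)$ with no logarithmic factor. The constants also depend on those implicit in the hypothesis on $\theta$.*

*Proof.* The function $t\mapsto t^{\beta-1}N(t,h)$ equals $t^{\beta-1}h^{-\rho}$ on $[h,h^{1/s}]$ and $t^{\beta-d}$ on $[h^{1/s},1]$. Its maximum is $h^{-D_\beta}$. Hence

$$\max_t\gamma_n(t,h)^2\asymp h^{-D_0}/n+h^{-D_\beta}/T.$$

Consider one term, of the form $h^{-D}/T$. If $D\ge2$, the supremum defining $r_n$ is reached, up to constants, at $h\asymp T^{-1/D}$. If $D<2$, it is reached at the largest allowed $h$. That value is of order $T^{-1/(2\kappa-2+D)}$, or 1 when $\kappa=\infty$. This gives the first formula.

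If $\beta\ne1$ and $\beta<d$, the sum over $t$ in $\varepsilon_n$ is dominated by geometric series, and so is of the order of its largest term. If $\beta=d=2$, an extra factor $\log(e/h)$ appears, which is harmless because $D_\beta=0$.

Take $\eta\asymp r_n(\infty)$. The sum $T^{-1/2}\sum_{h\ge\eta}h^{1-D/2}$ is at most $CT^{-1/2}$ if $D<2$. It is at most $C\eta$ if $D>2$, since $\eta\ge cT^{-1/D}$. The term with $n$ in place of $T$ is handled in the same way. □

For example, take planar convex sets, Gaussian steps and $\kappa=2$. Theorem 3 gives an error $\lambda(\widetilde\Omega_n\triangle\Omega^*)$ of order at most $n^{-2/7}+T^{-1/2}$, up to logarithms. The corresponding rate for $T$ independent observations is $T^{-2/7}$. The walk thus attains the rate of $n$ independent observations, up to logarithms, even when its relaxation time is as large as $n^{3/7}$.

## Conclusion

For sets with regular boundaries, in a window where the stationary density is bounded above and below, we have bounded the learning rate of MV-sets by the local relaxation times of the chain. In this setting the complexity of the class interacts only with these times, and the tail of the regeneration cycles enters through a separate additive term. For Barker walks with any rotation invariant step law, over convex sets or boundary fragments, the relaxation profile determines the minimax rate up to logarithms.

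We have not determined the exact logarithmic factors at the critical exponents or under the margin condition. Fast rates for $s>d-1$ are proved only for planar diffusive profiles. Finally, the tolerance in Theorem 2 requires upper bounds on $\theta$ and on the cycle moments, and we do not give a way to choose it from the data.

## References

[1] I. Banerjee and P. Alquier. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. *arXiv:2610.30119*, 2026.

[2] A.A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 18, 1965.

[3] P. Bertail, G. Ciołek and S. Clémençon. Generalization bounds for minimum volume set estimation based on Markovian data. *ISAIM*, 2018.

[4] P. Bertail and F. Portier. Rademacher complexity for Markov chains: applications to kernel smoothing and Metropolis–Hastings. *Bernoulli*, 25, 2019.

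[5] E.M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

[6] S.D. Chatterji. An $L^p$-convergence theorem. *Annals of Mathematical Statistics*, 40, 1969.

[7] A. Cholaquidis, R. Fraiman, E. Mordecki and C. Papalardo. Level sets and drift estimation for reflected Brownian motion with drift. *arXiv:1611.09588*, 2016.

[8] A. Dalalyan and M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probability Theory and Related Fields*, 137, 2007.

[9] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. *arXiv:2401.08978*, 2024.

[10] N. Deo. Donsker theorems for occupation measures of multi-dimensional periodic diffusions. *arXiv:2211.08051*, 2022.

[11] P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. *Journal of Theoretical Probability*, 9, 1996.

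[12] V. Divol, H. Guérin, D.-T. Nguyen and V.C. Tran. Measure estimation on a manifold explored by a diffusion process. *arXiv:2410.11777*, 2024.

[13] R.M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

[14] P. Gonçalves and M. Jara. Nonlinear fluctuations of weakly asymmetric interacting particle systems. *Archive for Rational Mechanics and Analysis*, 212, 2014.

[15] P. Lezaud. Chernoff-type bound for finite Markov chains. *Annals of Applied Probability*, 8, 1998.

[16] E. Mammen and A.B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics*, 23, 1995.

[17] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. 2nd edition, Cambridge University Press, 2009.

[18] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.

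[19] W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Processes and their Applications*, 69, 1997.

[20] M. Rabinovich, A. Ramdas, M.I. Jordan and M.J. Wainwright. Function-specific mixing times and concentration away from equilibrium. *Bayesian Analysis*, 15, 2020.

[21] A. Rohde and C. Strauch. Uniform central limit theorems for multidimensional diffusions. *arXiv:1010.3604*, 2010.

[22] C. Scott and R. Nowak. Learning minimum volume sets. *Journal of Machine Learning Research*, 7, 2006.

[23] A.B. Tsybakov. On nonparametric estimation of density level sets. *Annals of Statistics*, 25, 1997.

[24] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
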